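# Cooperative Multiarmed Bandits over Noisy Links: Exact Bayes Regret and When to Communicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal Bayes regret of a network of agents playing a Gaussian multiarmed bandit when each link adds Gaussian noise and has a hard energy budget proportional to $\ln T$. The horizon $T$ is known and tends to infinity. The graph, the number of arms, and a nondegenerate, possibly correlated Gaussian prior are fixed. We prove that every policy asymptotically incurs at least the centralized Bayes regret times an explicit factor, which depends on the cuts of the network and not on the prior. This bound is tight: it is approached arbitrarily closely by an algorithm that sends $\pm1$ pulses on a timetable computed in advance. The timetable organizes the agents into teams whose number decreases over time. Spending the same budget early, or evenly in $\ln t$, can be strictly worse.

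## I. Introduction

A group facing an uncertain environment can divide the cost of exploration among its members, provided each member can rely on what it hears. When messages are scarce and noisy, the group must decide who explores, who listens, and when.

The multiarmed bandit (MAB) problem makes the cost of exploration precise. For fixed mean rewards, the optimal regret is of order $\ln T$ [2]. For means drawn from a smooth prior, Lai [3] showed that the optimal Bayes regret is of order $\ln^2T$ and found the constant. The extra logarithm arises because every scale of the gap between the two best arms contributes.

Landgren, Srivastava, and Leonard [1] introduced the frequentist coop-UCB2 and Bayesian coop-UCL algorithms, which recover the order of the centralized regret on a connected graph; see also [4], [5]. Their agents exchange exact real vectors in every round, and coop-UCL is analyzed only for an uninformative prior. They leave open the effects of less frequent communication and of noise.

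For fixed means and noiseless links, a number of messages independent of $T$ is now known to suffice [6], [7]. Madhushani *et al.* [8] treat link failures, delays, and corrupted rewards. Mayekar *et al.* [9] find the minimax regret, up to logarithmic factors, of one learner whose rewards cross a Gaussian channel. Salgia and Zhao [10] study the order of the number of bits needed in distributed linear bandits. We know of no earlier work that finds the Bayes constant under a communication constraint.

Here we find that constant for $M$ agents joined by Gaussian links with hard energy budgets proportional to $\ln T$. For a known horizon and a fixed nondegenerate Gaussian prior, the optimal Bayes regret is
$$
\big(\Psi+o(1)\big)\,\tfrac12\sigma_s^2h\ln^2T .
$$
The term $\frac12\sigma_s^2h$ is Lai's centralized constant, and $\Psi\in[1,M]$ is the network factor (4). We make two contributions.

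First, we prove the lower bound for all policies, including those that choose transmission times adaptively. The bound also shows that messages sent too early are wasted. The proof combines Lai's change of measure with a cut argument, in the spirit of the cut-set bounds on error exponents of Ling and Scarlett [11].

Second, we show that a single preset timetable is optimal at every scale of the gap simultaneously. Its existence follows from a packing theorem of Bérczi and Frank [13]. Our algorithm borrows the use of exploring leaders from [6] and the idea of guessing and then confirming from Yamamoto and Itoh [12].

Section II states the problem, and Section III studies information flow in the network. Section IV proves the lower bound and Section V the matching upper bound. Section VI gives examples, and Section VII concludes.

## II. Cooperative Multiarmed Bandit Problem with Noisy Links

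There are $N\ge2$ arms and a set $V$ of $M\ge2$ agents, which are the nodes of a connected undirected graph. Each edge gives two directed *links*, and $\mathcal E$ is the set of links.

At time $t\in\{1,\dots,T\}$, each agent chooses an arm and a real input $x_e(t)$ for each of its outgoing links. Arm $i$ pays $m_i$ plus $\mathcal N(0,\sigma_s^2)$ noise. The receiver of link $e$ observes
$$
z_e(t)=x_e(t)+w_e(t),\qquad w_e(t)\sim\mathcal N(0,\sigma_e^2).
$$
All noises are independent and have known positive variances. Silence is the input $0$.

An agent's choices depend on its own past rewards and link outputs, and on random seeds that may be shared. A policy may depend on $T$, the network, and the prior. Given budgets $b_e\ge0$, it is *admissible* if, on every history,
$$
\sum_{t=1}^T x_e(t)^2\le b_e\ln T\qquad\text{for all }e\in\mathcal E. \tag{1}
$$

Let $\Delta_i=\max_jm_j-m_i$, and let $n_i^k(T)$ count the pulls of arm $i$ by agent $k$. The vector $m$ has a Gaussian prior density $\varphi$ with arbitrary mean and positive definite covariance. The group regret and the Bayes regret are
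$$
R(m)=\sum_{k\in V}\sum_{i=1}^N\Delta_i\,\mathbb E_m[n_i^k(T)],\qquad \mathcal B(T)=\int R(m)\varphi(m)\,dm .
$$

For $z\in\mathbb R^{N-1}$, let $m^{i,z,\delta}$ be the vector whose $i$-th entry is $\max_jz_j-\delta$ and whose other entries are $z$. Define
$$
h=\sum_{i=1}^N\int\varphi(m^{i,z,0})\,dz. \tag{2}
$$
Let $\Delta$ be the gap between the two best arms. Its prior density $g(\delta)$ is the sum over $i$ of the integrals of $\varphi(m^{i,z,\delta})$ over those $z$ for which arm $i$ is second best. These integrands are dominated by a Gaussian function of $z$. Hence $g$ is bounded and $g(\delta)\to h$ as $\delta\downarrow0$.

Give link $e$ the weight $c_e=2b_e/\sigma_e^2$, and let $\partial S$ be the set of links entering $S\subseteq V$. A *subpartition* $\Pi$ is a nonempty family of disjoint nonempty subsets of $V$. Write $c(\Pi)=\sum_{S\in\Pi}\sum_{e\in\partial S}c_e$, and define
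$$
\rho(c,u)=\max_\Pi\big\{u|\Pi|-c(\Pi)\big\}, \tag{3}
$$
$$
\Psi=2\int_0^1\rho(c,u)\,du. \tag{4}
$$
For $u\geq0$ we have $u\le\rho(c,u)\le Mu$, so $1\le\Psi\le M$.

We write $L=\ln T$. In the algorithm and the proofs we divide rewards by $\sigma_s$ and so take $\sigma_s=1$. This divides the regret by $\sigma_s$ and multiplies $h$ by $\sigma_s$.

## III. Cooperative Information Flow

We first bound what a set of agents can learn from the rest of the network. We then construct a timetable for the links.

### A. Information Across a Cut

**Lemma 1** (***Cut inequality***). *Let $m$ and $m'$ differ only in entry $i$, let $S\subseteq V$ be nonempty, and let $t_0\in\{0,\dots,T\}$. Suppose that on every history, link $e$ carries energy at most $E_e$ after time $t_0$. Then the Kullback–Leibler divergence $D_S$ of the joint history of the agents in $S$ under $m$, relative to $m'$, satisfies*
$$
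D_S\le\frac{(m_i-m_i')^2}{2\sigma_s^2}\Big(Mt_0+\sum_{k\in S}\mathbb E_m[n_i^k(T)]\Big)+\sum_{e\in\partial S}\frac{2E_e}{\sigma_e^2}.
$$

**Proof:** Let $O$ consist of all rewards up to time $t_0$, together with the rewards of $S$ and the outputs of $\partial S$ after $t_0$. Let $\omega$ consist of the seeds and the noises of all rewards and outputs not in $O$. The law of $\omega$ does not depend on the means. By induction on time, the history of $S$ is a function of $(\omega,O)$ that does not involve the means. It therefore suffices to bound the divergence for $(\omega,O)$.

Condition on $\omega$ and on the entries of $O$ before time $t$. Under either mean vector, the time-$t$ entries of $O$ are then independent Gaussians with the same variances.

The arms behind the rewards in $O$ are the same under both vectors. Each pull of arm $i$ among them contributes $(m_i-m_i')^2/(2\sigma_s^2)$ to the chain rule, and the other pulls contribute nothing.

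After $t_0$, the histories of agents outside $S$ are determined by $(\omega,O)$ and the mean vector. Let $x_e(t)$ and $x'_e(t)$ be the resulting inputs on $e\in\partial S$ under $m$ and $m'$. This link contributes the expectation of
$$
\sum_{t>t_0}\frac{(x_e(t)-x_e'(t))^2}{2\sigma_e^2}.
$$
Each of the two input sequences is produced by the sender's rule on some history, so each has energy at most $E_e$. The sum is thus at most $4E_e/(2\sigma_e^2)$. $\square$

### B. A Timetable of Teams

A *branching* is a spanning forest of rooted trees whose links point away from the roots. An isolated agent counts as a root. We call each tree a *team*. We use the following result.

**Packing theorem** (Bérczi and Frank [13]). *Let $d_1,\dots,d_J\in\{1,\dots,M\}$. A directed multigraph on $M$ nodes contains $J$ arc-disjoint branchings with $d_1,\dots,d_J$ roots, respectively, if and only if, for every subpartition $\Pi$, at least $\sum_{j=1}^J(|\Pi|-d_j)_+$ arcs enter members of $\Pi$.*

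**Proposition 1** (***One timetable for all scales***). *For every $J\ge1$ there are branchings $F_1,\dots,F_J$, with $p_1\ge\dots\ge p_J$ roots, such that*

*(i) each link $e$ belongs to at most $Jc_e$ of them;*

*(ii) for every $l\in\{0,\dots,J\}$,*
$$
\frac1J\sum_{n>l}p_n\le\rho\Big(c,1-\frac lJ\Big)+\frac{|\mathcal E|}J .
$$

**Proof:** Replace link $e$ by $\bar c_e=\lfloor Jc_e\rfloor$ parallel arcs, and put $r(j)=\rho(\bar c,j)$. Then $r(0)=0$, and $r$ is a maximum of affine functions with integer coefficients and slopes in $\{1,\dots,M\}$. The increments $d_j=r(j)-r(j-1)$ are therefore nondecreasing integers in $\{1,\dots,M\}$.

Given $\Pi$, let $j^*$ be the number of indices $j\le J$ with $d_j<|\Pi|$. By (3),
$$
\sum_{j=1}^J(|\Pi|-d_j)_+=j^*|\Pi|-r(j^*)\le\bar c(\Pi).
$$
The packing theorem gives arc-disjoint branchings with these numbers of roots, which proves (i).

List them in reverse, so that $p_n=d_{J+1-n}$ and $\sum_{n>l}p_n=r(J-l)$. A link enters at most one member of $\Pi$, so $\bar c(\Pi)\ge Jc(\Pi)-|\mathcal E|$. This proves (ii). $\square$

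## IV. Limits of Bayesian Cooperative Decision-Making

We state the lower bound in a form that also records when the energy is spent.

**Theorem 1** (***Lower bound on Bayes regret***). *Let a policy be given for each $T$, and let $\beta_e:(0,1)\to[0,\infty)$ be nonincreasing. Suppose that for each fixed $s\in(0,1)$, link $e$ carries energy at most $(\beta_e(s)+o(1))\ln T$ after time $T^s$, uniformly over histories. Put $c^s_e=2\beta_e(s)/\sigma_e^2$. Then*
$$
\liminf_{T\to\infty}\frac{\mathcal B(T)}{\ln^2T}\ge\sigma_s^2h\int_0^1\rho(c^s,1-s)\,ds .
$$
*In particular, for admissible policies the lower limit is at least $\frac12\sigma_s^2h\Psi$.*

**Proof:** Pass to a subsequence attaining the lower limit. We may assume $\mathcal B(T)=O(L^2)$ along it. Fix $\varepsilon\in(0,1)$, an arm $i$, and a compact set $Z\subset\mathbb R^{N-1}$. For $(z,s)\in Z\times(0,1)$, put
$$
\delta=T^{-s/2},\quad m=m^{i,z,\delta},\quad m'=m^{i,z,-\varepsilon\delta},\quad y_i^k=\frac{\delta^2\,\mathbb E_m[n_i^k(T)]}{2L}.
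$$
Arm $i$ has gap $\delta$ under $m$, and it is best by a margin $\varepsilon\delta$ under $m'$. Since $|d\delta|=\frac L2\delta\,ds$,
$$
\frac{\mathcal B(T)}{L^2}\ge\sum_{i=1}^N\int_Z\int_0^1\varphi(m)\sum_{k\in V}y_i^k\,ds\,dz. \tag{5}
$$

All the points $m$ and $m'$ lie in a fixed compact set, on which $\varphi\ge\varphi_0>0$. The same change of variables gives
$$
\int_Z\int_0^1\delta\,\big(R(m)+R(m')\big)\,ds\,dz\le\frac{2(1+1/\varepsilon)}{L\varphi_0}\,\mathcal B(T)=O(L).
$$
Call $(z,s)$ *regular* if $R(m)+R(m')\le L^2/\delta$. By Markov's inequality, the irregular points have Lebesgue measure $O(1/L)$.

Take a regular point, a nonempty set $S$, and an agent $k\in S$. Let $A=\{n_i^k(T)>T/2\}$. The Bretagnolle–Huber inequality [14, Theorem 14.2] gives $\mathbb P_m(A)+\mathbb P_{m'}(A^c)\ge\frac12e^{-D_S}$. Hence
$$
\frac{L^2}\delta\ge\frac{\delta T}2\,\mathbb P_m(A)+\frac{\varepsilon\delta T}2\,\mathbb P_{m'}(A^c)\ge\frac{\varepsilon\delta T}4e^{-D_S},
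$$
and so $D_S\ge(1-s)L-\ln(4L^2/\varepsilon)$.

Apply Lemma 1 with $t_0=\lfloor T^s\rfloor$, for which $t_0\delta^2\le1$. Let $E_e$ be the supremum over histories of the energy after $t_0$, and put $c_e^{s,T}=2E_e/(\sigma_e^2L)$. We obtain
$$
(1+\varepsilon)^2\sum_{k\in S}y_i^k\ge1-s-\sum_{e\in\partial S}c_e^{s,T}-\frac{2M+\ln(4L^2/\varepsilon)}L .
$$
Summing over the members of a maximizing subpartition gives
$$
(1+\varepsilon)^2\sum_{k\in V}y_i^k\ge\rho(c^{s,T},1-s)-o(1),
$$
uniformly over regular points.

The function $\rho(c^{s,T},1-s)$ takes values in $[0,M]$, so its integral over the irregular points vanishes. Its lower limit is at least $\rho(c^s,1-s)$, and $\varphi(m)\to\varphi(m^{i,z,0})$. Apply Fatou's lemma in (5), and then let $\varepsilon\downarrow0$ and $Z\uparrow\mathbb R^{N-1}$. For the last claim, take $\beta_e\equiv b_e$. $\square$

**Remark 1** (***The cost of poor timing***). Measure regret in units of $\frac12\sigma_s^2h\ln^2T$. If all transmissions end by time $T^\alpha$, where $0<\alpha<1$, then $\beta_e(s)=0$ for $s\ge\alpha$. The regret is then asymptotically at least
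$$
1+(M-1)(1-\alpha)^2,
$$
however large the constants $b_e$ are.

If energy is instead spent at the steady rate $b_e/t$, then $\beta_e(s)=(1-s)b_e$. By homogeneity of (3), the regret is asymptotically at least $\rho(c,1)$. Section VI shows that this can exceed $\Psi$. $\square$

## V. Optimal Bayesian Cooperative Decision-Making

We now match Theorem 1. Fix $J\ge2$ and the branchings of Proposition 1. Throughout this section, $T$ is large and $C$ denotes constants. These constants and the required size of $T$ may depend on $J$, $N$, and the network, but not on $m$. We assume the entries of $m$ are distinct, which holds with prior probability one.

### A. Two Single-Agent Routines

Each run of either routine uses fresh samples.

The *comparison* $\mathrm{Cmp}(K,\lambda)$ acts on an ordered pair of arms. Block $j$ consists of $K$ pulls of the first arm and one pull of the second. Let $Y_j$ be the first arm's average reward in the block minus the second arm's reward. Its variance is $v=1+1/K$. The routine stops at the first $n$ in the grid $\{\lceil(1+1/J)^r\rceil:r=0,1,\dots\}$ such that
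$$
|Y_1+\dots+Y_n|\ge\sqrt{2v\lambda n}.
$$
It returns the first arm if the sum is positive and the second otherwise.

*Solo play* is successive elimination [15] on all $N$ arms. Each sweep pulls every remaining arm once. After sweep $n$, any arm whose average is more than $\sqrt{12L/n}$ below the largest remaining average is discarded. The routine has *settled* when one arm remains, and it pulls that arm from then on.

**Lemma 2** (***Performance of the routines***). *Let $\lambda\ge1$, and let the means of the compared arms differ by $\delta>0$. Within the horizon:*

*(i) the comparison returns the worse arm with probability at most $CLe^{-\lambda}$;*

*(ii) for $x\ge0$, it uses more than $1+2v(1+1/J)(\sqrt\lambda+\sqrt x)^2/\delta^2$ blocks with probability at most $e^{-x}$;*

*(iii) it stops within $\delta^{-2}$ blocks with probability at most $CLe^{-(\sqrt\lambda-1)^2}$;*

*(iv) except with probability $2NT^{-2}$, solo play keeps the best arm and pulls each other arm $i$ at most $1+48L/\Delta_i^2$ times.*

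**Proof:** For fixed $n$, the centered sum exceeds $\sqrt{2vnx}$ in a given direction with probability at most $e^{-x}$. There are at most $CL$ grid points up to $T$, which gives (i). For (ii), use the first grid point $n\ge2v(\sqrt\lambda+\sqrt x)^2/\delta^2$. For (iii), note that $n\delta\le\sqrt{2vn}$ when $n\le\delta^{-2}$, and take a union bound.

For (iv), a union bound shows that, with the stated probability, every empirical gap to the best arm is accurate to within $\sqrt{12L/n}$ for all $n\le T$. The best arm is then kept, and arm $i$ is discarded once $\Delta_i>2\sqrt{12L/n}$. $\square$

### B. The coop-Confirm Algorithm

Put $t_0=0$ and $t_n=\lfloor T^{n/J}\rfloor$ for $n\geq1$. *Epoch* $n\in\{1,\dots,J\}$ is the interval $(t_{n-1},t_n]$. Each epoch $n\ge2$ is divided as evenly as possible into *slots* $0,\dots,M-1$. For large $T$, each of these slots has length at least $t_{n-1}$.

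Each agent keeps a *pair* of arms and a *guess*. Its *sign* is $+1$ if its guess is the lower-numbered arm of its pair, and $-1$ otherwise. An agent that *goes solo* runs solo play until time $T$, and takes the remaining arm as its guess once the routine settles.

1. **Screening.** Each agent pulls every arm $\lceil L^{3/2}\rceil$ times and takes the two arms with the highest averages as its pair. Let $\zeta=2L^{-1/4}$. If $N\ge3$ and the second and third averages differ by at most $4\zeta$, it goes solo.

2. **Pilot.** Every other agent runs $\mathrm{Cmp}(1,3L/J)$ on its pair and takes the result as its guess.

3. **Transmission.** Let $n\ge2$, and let $e\in F_n$ lead to an agent at depth $d$. At the start of slot $d$ of epoch $n$, the sender takes its current sign and sends it on $e$ for
$$
q_e=\lfloor\sigma_e^2L/(2J)\rfloor
$$
consecutive rounds. It does so whatever its state. All other inputs are zero.

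4. **Confirmation.** An agent is *active* in epoch $n\ge2$ if, at time $t_{n-1}$, it has finished its pilot and is not solo.
   - An active root of $F_n$ runs $\mathrm{Cmp}(J,L/J)$ on its pair from the start of slot $0$, with its guess as the first arm. It *passes* if the routine returns its guess within that slot.
   - Any other active agent, with sign $\chi$, *passes* if the $q_e$ outputs from its parent satisfy
$$
\chi\sum_tz_e(t)\ge q_e-\sigma_e\sqrt{q_e}\,L^{1/4}. \tag{6}
$$
   - An active agent that fails goes solo at once.

5. **Exploitation.** At all other times, an agent that is not solo pulls its guess.

By Proposition 1(i), link $e$ carries at most $Jc_eq_e\le b_eL$ unit pulses, so the algorithm is admissible.

If the sender and receiver have the same sign, (6) fails with probability at most $e^{-\sqrt L/2}$. If their signs differ, (6) holds with probability at most
$$
\exp\Big(-\tfrac12\big(2\sqrt{q_e}/\sigma_e-L^{1/4}\big)^2\Big)=T^{-1/J+o(1)}. \tag{7}
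$$
Listening to a reliable parent thus gives the same error exponent as a root's comparison, without any exploration.

### C. Regret of the coop-Confirm Algorithm

**Theorem 2** (***Regret of the coop-Confirm algorithm***). *For every fixed $J\ge2$ and every nondegenerate Gaussian prior,*
$$
\limsup_{T\to\infty}\frac{\mathcal B(T)}{\ln^2T}\le\sigma_s^2h\Big(1+\frac1J\Big)^2\Big(\frac\Psi2+\frac{6M+|\mathcal E|}J\Big).
$$

**Proof:** Fix $m$ and let $\Delta_{\max}=\max_i\Delta_i$. We first bound $R(m)$ uniformly, then sharpen the bound for typical small gaps, and finally integrate.

*Step 1: Exploration.* Let $\Omega$ be the event that

- all screening averages are within $\zeta$ of their means;
- every comparison of the two best arms respects the length bound of Lemma 2(ii) with $x=2L$;
- every run of solo play satisfies the conclusion of Lemma 2(iv).

There are at most $M(J+1)$ runs of the two routines, so $\mathbb P_m(\Omega^c)\le CT^{-2}$. The regret contributed by $\Omega^c$ is at most $C\Delta_{\max}$.

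Suppose $\Omega$ holds and some agent does not go solo at screening. The two means in its pair then exceed all other means by more than $2\zeta$. Consequently, *every* agent's pair consists of the two best arms, and all agents interpret signs in the same way.

It follows that on $\Omega$, screening costs at most $CL^{3/2}\Delta_{\max}$, and the comparisons and solo play together cost at most
$$
C(L/\Delta+\Delta_{\max}). \tag{8}
$$

*Step 2: Exploitation of a wrong guess.* Put $\tau=L^2(1+\Delta^{-2})$. On $\Omega$, screening, a comparison, a transmission, and the settling of solo play each take at most $\tau/4$ rounds.

Call epoch $n$ *late* if $t_{n-1}\ge\tau$, and let $1,\dots,l$ be the epochs that are not late. Then $T^{(l-1)/J}\le2\tau$. On $\Omega$, all pilots end before any late epoch begins.

Let $H_0$ be the event that some pilot returns its worse arm by time $t_l$. For a late epoch $n$, let $H_n$ be the event that, in this epoch, a root's confirmation returns its worse arm or (6) holds for a sender and receiver with different signs. By Lemma 2(i) and (7), uniformly in $m$,
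$$
\mathbb P_m(H_0)\le T^{-3/J+o(1)},\qquad
\mathbb P_m(H_n\mid\text{history up to }t_{n-1})\le T^{-1/J+o(1)}. \tag{9}
$$

We claim that, on $\Omega$, if an agent passes in a late epoch $n$ with a wrong guess, then $H_n$ occurs. Choose such an agent of least depth $d$ in $F_n$. If $d=0$, its comparison returned the worse arm.

If $d\ge1$, consider its parent at the start of slot $d$. If the parent passed, its guess is correct by the choice of $d$. Otherwise it went solo no later than $\tau/4$ rounds into slot $d-1$. That slot has length at least $\tau$, so the parent has settled on the best arm. In both cases the two signs differ, and the claim follows.

An agent that is not solo never changes its guess. So on $\Omega$, exploiting a wrong guess in epoch $n$ requires $H_0$, and also $H_{n'}$ for each of the $a=(n-l-1)_+$ earlier late epochs $n'$. By (9), this has probability at most $T^{-(a+3)/J+o(1)}$. The length of epoch $n$ is at most
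$$
T^{n/J}\le2\tau\,T^{(a+2)/J}.
$$
Summing over agents and epochs, the expected exploitation regret on $\Omega$ is at most
$$
\Delta\tau\,T^{-1/J+o(1)}\le\Delta+1/\Delta. \tag{10}
$$
Together with Step 1, this gives
$$
R(m)\le C\big(L/\Delta+L^{3/2}\Delta_{\max}\big). \tag{11}
$$

*Step 3: The leading term.* Call $m$ *separated* if $N=2$ or its second and third largest entries differ by more than $6\zeta$. Fix $l\in\{1,\dots,J\}$ and $s\in((l-1)/J,\,l/J)$. Let $m$ be separated with $\Delta=T^{-s/2}$. For large $T$, the late epochs are exactly those with $n>l$.

The following all hold with probability $1-o(1)$, uniformly over such $m$:

- $\Omega$ occurs, so no agent goes solo at screening;
- no pilot ends by $t_{l-1}$, by Lemma 2(iii) and $t_{l-1}\le\Delta^{-2}$;
- every comparison returns the best arm within the bound of Lemma 2(ii) for $x=\sqrt L$;
- (6) holds whenever the two signs agree.

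On this event every guess after the pilot is correct and no agent goes solo. There are $M$ pilots, each using at most $(1+1/J+o(1))\,12L/(J\Delta^2)$ blocks. There are $\sum_{n>l}p_n$ root confirmations, each using at most $((1+1/J)^2+o(1))\,2L/(J\Delta^2)$ blocks. Each block costs $\Delta$.

On the rest of $\Omega$, which has probability $o(1)$, we use (8). Adding (10) and the costs of screening and of $\Omega^c$, we get
$$
R(m)\le\frac{2L}\Delta\big(\psi_l+o(1)\big)+CL^{3/2}\Delta_{\max},\qquad
\psi_l=\Big(1+\frac1J\Big)^2\,\frac{6M+\sum_{n>l}p_n}J. \tag{12}
$$

*Step 4: Integration over the prior.* The prior mean of $\Delta_{\max}$ is finite, so the terms $CL^{3/2}\Delta_{\max}$ contribute $o(L^2)$. Apart from these terms, three regions are negligible.

- If $\Delta\ge1$, then (11) contributes $O(L)$.
- If $\Delta\le T^{-1/2}$, the second best arm costs at most $M\sqrt T$. On $\Omega$, worse arms are pulled only in screening and solo play. A solo run spends at most $\min\{T\Delta_i,48L/\Delta_i\}+\Delta_i\le7\sqrt{TL}+\Delta_i$ on arm $i$. The region has prior probability $O(T^{-1/2})$, so it contributes $O(\sqrt L)$.
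- Suppose $T^{-1/2}<\Delta<1$ and $m$ is not separated. For distinct arms $i,j,j'$, the pair $(m_i-m_j,\,m_j-m_{j'})$ has a bounded prior density. By (11), this region contributes $O\big(\zeta L\int_{T^{-1/2}}^1d\delta/\delta\big)=O(\zeta L^2)$.

In the remaining region, substitute $\delta=T^{-s/2}$, so that
$$
\frac{2L}\delta\,g(\delta)\,|d\delta|=L^2g(T^{-s/2})\,ds .
$$
After division by $L^2$, the integrand in $s$ is bounded, by (11). The reverse Fatou lemma and (12) give
$$
\limsup_{T\to\infty}\frac{\mathcal B(T)}{L^2}\le\frac hJ\sum_{l=1}^J\psi_l .
$$
Since $\rho(c,\cdot)$ is nondecreasing, $\frac1J\sum_{l=1}^J\rho(c,1-l/J)\le\Psi/2$. Proposition 1(ii) now completes the proof. $\square$

**Theorem 3** (***Optimal Bayes regret***). *Fix the network, the budgets, and a nondegenerate Gaussian prior. Let $\mathcal B^*(T)$ be the infimum of $\mathcal B(T)$ over admissible policies. Then*
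$$
\lim_{T\to\infty}\frac{\mathcal B^*(T)}{\ln^2T}=\frac12\sigma_s^2h\Psi .
$$
*The limit is unchanged if each link $e$ may carry only $\pm1$ pulses, at no more than $b_e\ln T$ times fixed in advance.*

**Proof:** Combine Theorems 1 and 2 and let $J\to\infty$. The restricted policies are admissible, and they include coop-Confirm. $\square$

**Remark 2** (***Comparison with a centralized agent***). The proof of Theorem 1 with $S=V$ also applies to a fusion center that sees all rewards, and gives the constant $\frac12\sigma_s^2h$. The center approaches this constant by simulating coop-Confirm with $c_e=1$ on every link, for which $\Psi=1$. Hence $\Psi$ is the limiting ratio of the optimal distributed and centralized Bayes regrets.

By convexity of $\rho(c,\cdot)$, we have $\Psi=1$ exactly when $c(\Pi)\ge|\Pi|-1$ for every $\Pi$. With energy $o(\ln T)$ on every link, the ratio is $M$, as for agents that never communicate. $\square$

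**Remark 3** (***The value of a prior***). The prior, including its correlations, enters the limit only through $h$. Since coop-Confirm does not use the prior, knowledge of it can reduce the optimal Bayes regret only by $o(\ln^2T)$. This limits the asymptotic gain available from informative priors such as those in coop-UCL. It does not rule out the finite-horizon gains observed in [1]. $\square$

## VI. Illustrations

We evaluate the network factor in two cases. In both, every link has the same weight $c$.

**Example 1** (***Regular graphs***). Suppose the graph is $d$-regular and every nonempty proper set of nodes has at least $d$ boundary edges. Cycles, hypercubes, and complete graphs are examples. The maximum in (3) is attained by $\{V\}$ or by the partition into singletons, so
$$
\rho(c,u)=\max\{u,\,M(u-dc)\}.
$$
With $x=\min\{1,\,Mdc/(M-1)\}$, we obtain
$$
\Psi=1+(M-1)(1-x)^2 .
$$
The consensus eigenvalues that appear in the bounds of [1] play no role. Up to rounding to epochs, the timetable is silent until $T^{1-x}$ and uses a single team afterwards.

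By Remark 1, steady communication has a factor of at least $1+(M-1)(1-x)$. At $x=0.9$, its excess over the centralized regret is therefore at least ten times the optimal excess.

**Example 2** (***A triangle with a pendant agent***). Let agents $1,2,3$ form a triangle, and attach agent $4$ to agent $3$. The smallest values of $c(\Pi)$ for one, two, three, and four sets are $0$, $2c$, $5c$, and $8c$. Hence
$$
\rho(c,u)=u+(u-2c)_++2(u-3c)_+,\qquad
\Psi=1+(1-2c)_+^2+2(1-3c)_+^2 .
$$
For $c=1/4$ and $J$ a multiple of four, the timetable has four teams until $T^{1/4}$, two teams until $T^{1/2}$, and one team thereafter. The optimal factor is $11/8$, whereas steady communication has a factor of at least $2$.

Both examples reflect the same effect. A message sent at time $t$ is useful only for gaps that can be detected by then, roughly those above $t^{-1/2}$. Later messages serve more scales of the gap, so a scarce budget is best spent late.

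## VII. Final Remarks

We have found the leading term of the optimal Bayes regret for cooperative Gaussian bandits on any fixed connected network of Gaussian links with hard logarithmic energy budgets. It is the product of Lai's constant and a cut formula. Neither knowledge of the prior nor adaptive timing of messages improves it.

Three restrictions remain. The timetable uses the horizon and the graph, whereas the algorithms of [1] need only the number of agents and the consensus weights. Lemma 1 requires the budget to hold on every history, so budgets imposed in expectation are not covered. Finally, the results are asymptotic in $T$ with $M$ and $N$ fixed. Finding the optimal constant without these restrictions is left open.
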